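\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumitem,bm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\UU}{\mathcal U}
\newcommand{\JJ}{\mathcal J}
\newcommand{\W}{\bm W}
\newcommand{\sgs}{\sigma_{\textup{small}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Initializations that train linear Graph Neural Networks on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
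Convergence guarantees for linear Graph Neural Networks (GNNs) often adapt the initial weights to the graph and the labels. We ask which weights need no adaptation. An initialization is called universal if its gradient flow converges to a global minimum of the squared loss for all graphs, features and labels. Let $d_x$, $h$ and $d_y$ be the feature, hidden and label dimensions. For one layer we determine all universal initializations, and almost every initialization is universal exactly when $h\geq d_x+d_y-1$. From two layers on, the required width is quadratic. For $2\leq d_y\leq d_x$ and any such depth, almost every initialization in an explicit open set, on which the hidden weights stay invertible, is universal if and only if
\[
h\geq d_xd_y+\tfrac12 d_x(d_x+1)+d_y-1 .
\]
For two or three layers, $d_x+d_y$ further channels remove the restriction to this set. We also show that a zero first layer followed by full rank layers can converge to a saddle point. Hence the scale assumption in the convergence theorem of Patel, Savostianov and Schaub cannot be dropped.
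\end{abstract}

\section{Introduction}

In practice, the initial weights of a graph neural network are drawn without looking at the graph on which it will be trained. The theory often proceeds in the opposite order. For linear GNNs with squared loss, Patel, Savostianov and Schaub \cite{pss} prove that gradient flow converges exponentially to a global minimum when the first weight matrix is zero, the others have full rank, and one of them is large enough. Their theorem allows the aggregated features to be rank deficient, as they are when few nodes carry labels. The required scale depends on the labels and on the smallest non-zero singular value of these features, so a new graph may call for new initial weights.

Here the weights are chosen first, and an adversary then picks the graph, the features and the labels. We call the weights \emph{universal} if training succeeds whatever the adversary does. Which initializations are universal? How wide must the network be for a random initialization to be universal with probability one? Is the scale assumption of \cite{pss} needed at all? The answers change sharply between one layer and two.

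\paragraph{Background and related works.}
Gradient flow for linear GNNs was analyzed by Xu et al.\ \cite{xu} and in \cite{pss}. Such a network is a deep linear network acting on aggregated features, and two lines of work on linear networks are close to our questions.

The first uses the imbalance matrices, which the flow conserves \cite{ach,dhl}. Wu, Wang and Ma \cite{wwm} show that identity layers together with one zero layer converge for every target. Min et al.\ \cite{mtvm,mvm} obtain convergence rates from the spectra of the imbalances. Recent contributions include \cite{zp}, on exponential convergence with two weight matrices, and \cite{imb}, on what the imbalances alone can guarantee. Results of this type give sufficient conditions for universality. When such a condition fails, one still has to decide whether some data set really drives the given weights to a saddle point.

The second line fixes the data and excludes a null set of initializations by the center-stable manifold theorem \cite{lsjr,pp}. For linear networks this is done in \cite{brtw,clc}. The null set depends on the data, and the union of these sets over all data need not be null. We find the width at which it becomes null. We are not aware of an earlier characterization of universal initializations or of such a threshold for deep networks.

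\paragraph{Contributions.}
Consider $H$ layers of width $h$, let $d_y\leq\min\{d_x,h\}$, and put
\begin{equation}\label{eqn:hstar}
N=d_xd_y+\binom{d_x+1}{2}-1,\qquad h^*=N+d_y .
\end{equation}
\begin{itemize}
\item For $H=1$, the sufficient condition of \cite{mtvm} is also necessary, for each individual initialization. Either the loss converges exponentially on all data, or on some problem with one labeled node the network never improves on the zero predictor (Theorem~\ref{thm:one}).

\item For $H\geq2$ and $h\geq h^*$, almost every initialization in the open set $\UU$ of Definition~\ref{def:U} is universal. For $H\in\{2,3\}$ and $h\geq h^*+d_x+d_y$, this holds in the whole parameter space (Theorem~\ref{thm:upper}).

\item The width $h^*$ is exact at every depth $H\geq 2$ when $d_y\geq2$. For each $h<h^*$, a non-empty open subset of $\UU$ consists of initializations that are not universal (Theorem~\ref{thm:lower}). This is our main result.

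\item The scale assumption of \cite{pss} is unnecessary for convergence if and only if $H=1$ or $d_y=1$ (Theorem~\ref{thm:zero}).
\end{itemize}

The formula for $h^*$ has a simple reading. Up to a change of time, the flow depends on the data through $N$ parameters. Training fails if $d_y-1$ channels fit all but one direction of the labels and no other channel picks up the last one. This imposes one equation for each of the other $h-d_y+1$ channels. When $H\geq2$, the hidden weights can give every channel its own speed. We show that channels of different speeds together detect all $N$ parameters, so the adversary can solve $N$ such equations.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the model and lists the known results that we use. Section~\ref{sec:one} treats one layer. Sections~\ref{sec:upper} and~\ref{sec:lower} prove that the width $h^*$ is sufficient and necessary. Section~\ref{sec:zero} returns to the initialization of \cite{pss}.

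\section{Preliminaries and problem setup}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\dagger$ for the pseudoinverse. Null sets refer to Lebesgue measure.

\subsection{Linear GNNs and universal initializations}

Let $S\in\RR^{n\times n}$ be a shift operator of a graph with $n$ nodes, for example its adjacency matrix or Laplacian. Let $X\in\RR^{d_x\times n}$ contain the node features, and let $Y\in\RR^{d_y\times\bar n}$ contain the labels on a set $\ii$ of $\bar n$ nodes. As in \cite{pss}, the linear GNN with $H$ layers and weights $\W=(W_1,\dots,W_{H+1})$ has output $W_{H+1}\cdots W_1XS^H$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity, and set
\[
P=W_{H+1:1},\qquad \Pi=W_{H:2},\qquad Z=(XS^H)_{*\ii},\qquad m=\bar nd_y ,
\]
where $*\ii$ selects the labeled columns. The loss is $\LL(\W)=\frac1m\|PZ-Y\|_F^2$, and its minimum is denoted by $\tilde\LL$.

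\paragraph{Assumption.}
All hidden dimensions equal $h$, and $d_y\leq\min\{d_x,h\}$. Thus $W_1\in\RR^{h\times d_x}$, $W_{H+1}\in\RR^{d_y\times h}$, the other weights are $h\times h$, and $P$ can be any $d_y\times d_x$ matrix.

\medskip
Define the \emph{data} $\omega=(\Sigma,C)$ and the \emph{residual} $R$ by
\[
\Sigma=\tfrac2m ZZ^\top,\qquad C=\tfrac2m YZ^\top,\qquad R=C-P\Sigma .
\]
The gradient flow of $\LL$ and the excess loss are
\begin{equation}\label{eqn:flow}
\dot W_\ell=W_{H+1:\ell+1}^\top\,R\,W_{\ell-1:1}^\top,\qquad
\LL-\tilde\LL=\tfrac12\tr(R\Sigma^\dagger R^\top).
\end{equation}
The global minima are the points with $R=0$.

\begin{defin}
The weights $\W(0)$ are \emph{universal} if, for every graph, shift operator, feature matrix, labeled set and label matrix, the gradient flow from $\W(0)$ converges to a global minimum of $\LL$.
\end{defin}

Data always satisfy $\Sigma\succeq0$ and $C=C\Sigma^\dagger\Sigma$. We call such pairs \emph{admissible}. The next lemma shows that every admissible pair occurs, and that our counterexamples need no special graph.

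\begin{lemma}\label{lemma:realize}
Let $(\Sigma,C)$ be admissible and let $\rank\,(S^H)_{*\ii}\geq\rank\Sigma$. Then there are $X$ and $Y$ with data $(\Sigma,C)$ and $\tilde\LL=0$.
\end{lemma}

\begin{proof}
Choose $Z$ with $\frac2mZZ^\top=\Sigma$ whose rows lie in the row space of $(S^H)_{*\ii}$. Then $Z=X(S^H)_{*\ii}$ for some $X$. Take $Y=C\Sigma^\dagger Z$.
\end{proof}

\subsection{Preliminaries on gradient dynamics}

The following facts hold for arbitrary widths.

\begin{thm}[\cite{ach,brtw,dhl}]\label{thm:known}
For admissible data, every solution of \eqref{eqn:flow} exists for all $t\geq0$ and converges to a critical point of $\LL$. The imbalances
\[
D_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top,\qquad 1\leq\ell\leq H,
\]
are constant along it.
\end{thm}

Convergence is proved in \cite{brtw} for invertible $\Sigma$. For singular $\Sigma\neq0$, write $\Sigma=O\Sigma'O^\top$ with $\Sigma'\succ0$ and $O^\top O=I$. Then $W_1(I-OO^\top)$ is constant, and $(W_1O,W_2,\dots,W_{H+1})$ follows the flow with data $(\Sigma',CO)$. For $\Sigma=0$ nothing moves.

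We also use the center-stable manifold theorem and its refinement for a normally hyperbolic manifold of equilibria.

\begin{thm}[\cite{fen,hps}]\label{thm:manifold}
Let $x^*$ be an equilibrium of a smooth vector field whose linearization at $x^*$ has $k$ eigenvalues with positive real part.
\begin{enumerate}[label=(\roman*)]
\item There are a neighborhood $\mathcal O$ of $x^*$ and a $C^2$ submanifold $\mathcal M$ of codimension $k$ that contains every point whose forward orbit stays in $\mathcal O$.
\item Suppose that $x^*$ lies on a smooth manifold $\mathcal E$ of equilibria whose codimension equals the number of eigenvalues off the imaginary axis. Then $\mathcal M$ can be chosen forward invariant, so that $x^*$ is Lyapunov stable within $\mathcal M$ and each orbit in $\mathcal M$ converges to a point of $\mathcal E\cap\mathcal M$. At such a point, $\mathcal M$ is tangent to the center-stable subspace of the linearization.
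\end{enumerate}
\end{thm}

\section{Universal initializations for one layer}\label{sec:one}

For $H=1$, universality can be read off from the initial weights.

\begin{thm}\label{thm:one}
Let $H=1$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\W(0)$ is universal.
\item The flow from $\W(0)$ converges to a global minimum whenever only one node is labeled.
\item There are no unit vectors $p\in\RR^{d_y}$ and $q\in\RR^{d_x}$ with $W_2(0)^\top p=W_1(0)q$.
\item $D_1$ has $d_y$ positive eigenvalues or $d_x$ negative eigenvalues.
\end{enumerate}
If they hold, then for all data
\begin{equation}\label{eqn:rate}
\LL(\W(t))-\tilde\LL\leq e^{-\frac4m\beta\sgs^2(Z)t}\big(\LL(\W(0))-\tilde\LL\big).
\end{equation}
Here $\sgs$ is the smallest non-zero singular value, and $\beta>0$ is the sum of the $d_y$-th largest positive eigenvalue of $D_1$ and the $d_x$-th largest positive eigenvalue of $-D_1$, a missing eigenvalue being counted as zero.

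If they fail, and $p,q$ violate (iii), then for every $c>0$ there is $y\in\RR^{d_y}$ with $|y|=c$ such that, on the data $(qq^\top,yq^\top)$, the loss never falls below that of $P=0$.
\end{thm}

The step from (iv) to exponential convergence is due to Min et al.\ \cite{mtvm}, and we include its short proof. The new part is the converse.

\begin{proof}
Write $U=W_2$ and $V=W_1$. Clearly (i) implies (ii).

\emph{(iii) implies (iv).} At time zero, consider the quadratic form $Q(p,q)=|p|^2-|q|^2$ and the subspace $\mathcal K=\{(p,q):U^\top p=Vq\}$. By (iii), $Q$ has no non-trivial zero on $\mathcal K$, so it is definite there. The $Q$-orthogonal complement of $\mathcal K$ therefore contains a positive subspace of dimension $d_y$ or a negative subspace of dimension $d_x$. This complement is $\{(Ux,V^\top x):x\in\RR^h\}$, and $Q(Ux,V^\top x)=x^\top D_1x$.

\emph{(iv) implies (i).} At all times $U^\top U\succeq D_1$ and $VV^\top\succeq-D_1$. Hence
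\[
-\dot\LL=\|U^\top R\|_F^2+\|RV^\top\|_F^2\geq\beta\|R\|_F^2\geq\tfrac4m\beta\sgs^2(Z)(\LL-\tilde\LL),
\]
which gives \eqref{eqn:rate}.

\emph{(ii) implies (iii).} By Lemma~\ref{lemma:realize}, it suffices to prove the last assertion of the theorem. For the data $(qq^\top,yq^\top)$ put $b=Vq$ and $e=y-Ub$. The excess loss is $\frac12|e|^2$, and
\[
\dot U=eb^\top,\qquad \dot b=U^\top e .
\]
Let $\pi=\pi_y(t)$ be the unit vector defined by $\dot\pi=e-\langle e,\pi\rangle\pi$ and $\pi(0)=p$. Then
\[
\frac{d}{dt}(U^\top\pi-b)=-\langle e,\pi\rangle(U^\top\pi-b),
\]
so $U^\top\pi=b$ at all times. In particular, if $\pi_y(t)=-y/c$, then
\[
|e(t)|\geq-\langle e(t),\pi_y(t)\rangle=c+|b(t)|^2\geq c .
\]

For fixed $t$, the map $y\mapsto\pi_y(t)$ from the sphere $|y|=c$ to the unit sphere is homotopic to a constant, through earlier times. If $\pi_y(t)\neq-y/c$ for all $y$, normalized line segments would make it homotopic to $y\mapsto y/c$. This is impossible because no sphere is contractible. Hence the compact set $\{y:|y|=c,\ |e(t)|\geq c\}$ is non-empty for every $t$. These sets decrease with $t$, since the loss is non-increasing. Any $y$ in their intersection has the required property.
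\end{proof}

\begin{cor}\label{cor:one}
For $H=1$, almost every initialization is universal if and only if $h\geq d_x+d_y-1$.
\end{cor}

\begin{proof}
If $h\geq d_x+d_y-1$, then $\rank D_1\geq d_x+d_y-1$ outside a proper algebraic subset of the weights, and this implies (iv). Otherwise, choose weights for which $W_2^\top W_2$ and $W_1W_1^\top$ are complementary orthogonal projections of ranks $d_y-1$ and $h-d_y+1\leq d_x-1$. Then $D_1$ is invertible and violates (iv), and the same is true nearby.
\end{proof}

\section{Sufficient width for deep linear GNNs}\label{sec:upper}

In this section and the next, $H\geq2$.

\begin{defin}\label{def:U}
Let $\UU$ be the open set of weights that satisfy
\[
\lambda_{\min}(D_1)+\dots+\lambda_{\min}(D_\ell)>0\qquad\text{for }1\leq\ell\leq H-1 .
\]
\end{defin}

No condition is placed on $W_{H+1}$. For $H=2$ the definition reads $W_1W_1^\top\prec W_2^\top W_2$, so $\UU$ contains all weights with $W_1=0$ and $W_2$ of full rank. For every $H$, it contains all weights with $\|W_1\|<1$ and $W_2,\dots,W_H$ orthogonal.

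\begin{thm}\label{thm:upper}
Almost every $\W(0)$ has the following property: for all data, the limit of the gradient flow is a global minimum or satisfies $\rank\Pi<h^*$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item if $h\geq h^*$, almost every initialization in $\UU$ is universal;
\item if $H=2$ and $h\geq h^*+d_y$, almost every initialization is universal;
\item if $H=3$ and $h\geq h^*+d_x+d_y$, almost every initialization is universal.
\end{enumerate}
\end{thm}

We apply the covering argument of \cite{lsjr,pp} to weights and data jointly. This requires many unstable directions at each saddle point, and the next lemma provides them.

\begin{lemma}\label{lemma:index}
At a critical point with $R\neq0$, the Hessian of $\LL$ has at least $\rank\Pi-d_y+1$ negative eigenvalues.
\end{lemma}

\begin{proof}
Put $U=W_{H+1}$ and $V=W_1$. Since $(U\Pi)^\top R=0$, we have $\rank U\Pi\leq d_y-1$. Let $\mathcal A$ be a complement of $\ker\Pi$ in $\ker U\Pi$. Then $\dim\mathcal A\geq\rank\Pi-d_y+1$.

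Choose unit vectors $p,q$ with $p^\top Rq=\|R\|$. For $\alpha\in\mathcal A$, move $V$ in the direction $\alpha q^\top$ and $U$ in the direction $\varepsilon p(\Pi\alpha)^\top$. At parameter $t$ the product is $P+tP_1+t^2P_2$, where
\[
P_1=\varepsilon p(\Pi\alpha)^\top\Pi V,\qquad P_2=\varepsilon|\Pi\alpha|^2pq^\top .
\]
The second derivative of the loss is
\[
\tr(P_1\Sigma P_1^\top)-2\tr(RP_2^\top)\leq\big(\varepsilon^2\|\Sigma\|\,\|\Pi V\|^2-2\varepsilon\|R\|\big)|\Pi\alpha|^2 .
\]
For small $\varepsilon>0$ this is negative for all non-zero $\alpha\in\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\omega=0$ every point is a global minimum, and multiplying $\omega$ by a positive number only rescales time. So we may take $\omega$ in the unit sphere of the space of pairs $(\Sigma,C)$ with $\Sigma$ symmetric. This sphere has dimension $N$. Equation \eqref{eqn:flow} together with $\dot\omega=0$ defines a smooth vector field on the product of the weight space and the sphere.

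Let $\mathcal B$ be the set of its equilibria with admissible $\omega$, $R\neq0$ and $\rank\Pi\geq h^*$. At such a point the linearization is block triangular, with the negative Hessian and zero as diagonal blocks. By Lemma~\ref{lemma:index} it has at least $N+1$ positive eigenvalues. Cover $\mathcal B$ by countably many of the neighborhoods in Theorem~\ref{thm:manifold}(i). An orbit converging to a point of $\mathcal B$ lies, at some integer time, on one of the corresponding manifolds. The time maps of the flow are diffeomorphisms between open sets. Hence the starting points $(\W(0),\omega)$ of all such orbits lie in a countable union of submanifolds of codimension at least $N+1$. These have smaller dimension than the weight space, so their projections to it are null. Together with Theorem~\ref{thm:known}, this proves the first assertion.

It remains to bound $\rank\Pi$ at the limit. The identity $W_{\ell+1}^\top W_{\ell+1}=D_\ell+W_\ell W_\ell^\top$ gives, by induction,
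\[
\sigma_{\min}^2(W_{\ell+1})\geq\lambda_{\min}(D_1)+\dots+\lambda_{\min}(D_\ell),\qquad 1\leq\ell\leq H-1 .
\]
So $\Pi$ is invertible at the limit if $\W(0)\in\UU$, which proves (i). For almost every $\W(0)$ the matrices $D_1$ and $D_H$ are invertible, because their determinants are non-zero polynomials. Then the limit satisfies $\rank W_2\geq h-d_x$ and $\rank W_H\geq h-d_y$. This proves (ii), and Sylvester's rank inequality gives (iii).
\end{proof}

\section{Necessary width for deep linear GNNs}\label{sec:lower}

The count in the last proof treats all $N$ parameters of the data as useful to the adversary. By Corollary~\ref{cor:one}, this is far from true for one layer. We now show that for deeper networks nothing is lost.

\begin{thm}\label{thm:lower}
Let $H\geq2$, $2\leq d_y\leq d_x$ and $d_y\leq h<h^*$. Then $\UU$ contains a non-empty open set of initializations, none of which is universal. If $h<h^*-\binom{d_x}{2}$, this set can be chosen to contain a point with $W_1=0$.
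\end{thm}

Put $r=d_y-1\geq1$ and $k=h-r$, so that $1\leq k\leq N$. We call the first $r$ hidden channels \emph{active} and the other $k$ \emph{idle}. For $\eta>0$, substitute $W_1=\eta V$ and $W_{H+1}=\eta U$. The flow \eqref{eqn:flow} with data $(\eta^{-2}\Sigma,C)$ becomes
\begin{equation}\label{eqn:scaled}
\begin{gathered}
\dot U=RV^\top\Pi^\top,\qquad \dot V=\Pi^\top U^\top R,\qquad R=C-U\Pi V\Sigma,\\
\dot W_\ell=\eta^2\,W_{H:\ell+1}^\top U^\top RV^\top W_{\ell-1:2}^\top\qquad(2\leq\ell\leq H).
\end{gathered}
\end{equation}
This system also makes sense for $\eta=0$, where $\Pi$ is frozen. The proof has four steps.
\begin{itemize}
\item We construct an orbit on which the active channels fit all but one direction of the labels.
\item We identify the linear condition that a small idle channel must satisfy in order not to grow.
\item We show that these conditions, for different channel speeds, depend on the data with rank $N$.
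\item We use the implicit function theorem to pass to an open set of weights with $\eta>0$.
\end{itemize}

\subsection{The active channels}

We take the data from the analytic manifold
\[
\Omega=\Big\{(\Sigma,C):\ \Sigma\succ0,\ C=\begin{pmatrix}q^\top\\ K\end{pmatrix},\ |q|=1,\ K\in\RR^{r\times d_x}\Big\}.
\]
It has dimension $N$, and it is connected because $d_x\geq2$. Fix $\omega_*\in\Omega$ with $\Sigma=I$ such that the rows of $C$ are mutually orthogonal and those of $K$ have length $2$. Let $q_*^\top$ be the first row, and put $R_*=e_1q_*^\top$.

For $\omega$ near $\omega_*$, the matrix $\Gamma=C\Sigma^{-1/2}$ has singular values $s_1\geq\dots\geq s_r>s>0$. Let $p$ and $w$ be left and right unit singular vectors for $s$, chosen smoothly in $\omega$. The excess loss is $\Phi_\omega(P)=\frac12\|\Gamma-P\Sigma^{1/2}\|_F^2$. By the Eckart--Young theorem, its unique minimizer among matrices of rank at most $r$ is
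\[
P_\omega=(\Gamma-s\,pw^\top)\Sigma^{-1/2}.
\]
The residual of $P_\omega$ is $s\,pw^\top\Sigma^{1/2}\neq0$, and it equals $R_*$ at $\omega_*$.

For $\kappa\geq0$, let $A\in\RR^{d_y\times r}$ and $B\in\RR^{r\times d_x}$ solve
\begin{equation}\label{eqn:active}
\begin{gathered}
\dot A=\kappa RB^\top,\qquad \dot B=A^\top R,\qquad R=C-AB\Sigma,\\
A(0)=\begin{pmatrix}0\\ I_r\end{pmatrix},\qquad B(0)=0 .
\end{gathered}
\end{equation}
Denote the residual by $R_{\kappa,\omega}(t)$. The function $\Phi_\omega(AB)$ is non-increasing. For $\kappa>0$, the pair $(B,\kappa^{-1/2}A)$ follows the gradient flow of a network of width $r$ with data $(\kappa\Sigma,\kappa^{1/2}C)$, so it converges by Theorem~\ref{thm:known}. For $\kappa=0$,
\begin{equation}\label{eqn:explicit}
R_{0,\omega}(t)=\begin{pmatrix}q^\top\\ Ke^{-t\Sigma}\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lemma:active}
There are $T,\kappa_0>0$ and an open neighborhood $\Omega_1$ of $\omega_*$ such that, for $0\leq\kappa\leq\kappa_0$ and $\omega\in\Omega_1$,
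\[
\|R_{\kappa,\omega}(t)-R_*\|\leq\tfrac14\qquad\text{for all }t\geq T .
\]
If moreover $\kappa>0$, then $A(t)B(t)\to P_\omega$.
\end{lemma}

\begin{proof}
On the closed set of matrices of rank at most $r$, the coercive function $\Phi_{\omega_*}$ has minimum $\frac12$, attained only at $P_{\omega_*}$. By compactness there is $\delta>0$ such that, for $\omega$ near $\omega_*$, every $P$ in this set with $\Phi_\omega(P)<\frac12+\delta$ satisfies
\[
\rank P=r,\qquad \|C-P\Sigma-R_*\|\leq\tfrac14,\qquad \|\Gamma-P\Sigma^{1/2}\|<s_r .
\]
For $(\kappa,\omega)=(0,\omega_*)$, formula \eqref{eqn:explicit} shows that $\Phi_\omega(AB)<\frac12+\delta$ at some time $T$. This inequality holds for nearby $(\kappa,\omega)$ by continuity, and for all later times by monotonicity. The first claim follows.

For $\kappa>0$, the limit satisfies $A^\top R=0$ and $RB^\top=0$. Hence $\Gamma_1=AB\Sigma^{1/2}$ and $\Gamma_2=\Gamma-\Gamma_1$ satisfy $\Gamma_1^\top\Gamma_2=0$ and $\Gamma_2\Gamma_1^\top=0$. Their singular value decompositions therefore combine into one of $\Gamma$. Since $\rank\Gamma_1=r$ and $\|\Gamma_2\|<s_r$, we get $\Gamma_2=s\,pw^\top$.
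\end{proof}

Given $\kappa>0$ and \emph{speeds} $\lambda_1,\dots,\lambda_k>0$, define an initial point $\theta^0$ of \eqref{eqn:scaled} by
\begin{equation}\label{eqn:theta}
\begin{gathered}
W_2=\dots=W_H=\diag(\kappa^{1/2}I_r,\lambda_1,\dots,\lambda_k)^{1/(H-1)},\\
U=\big(\kappa^{-1/2}A(0)\ \ 0\big),\qquad V=0 .
\end{gathered}
\end{equation}
For $\eta=0$, the idle channels stay zero along its orbit, and the active blocks of $U$ and $V$ are $\kappa^{-1/2}A(t)$ and $B(t)$. We call this the \emph{base orbit}.

\subsection{The idle channels}

Let $z_j\in\RR^{d_y}\times\RR^{d_x}$ consist of the column of $U$ and the row of $V$ that belong to the $j$-th idle channel. These variables enter $U\Pi V$ quadratically. Their linearization along the base orbit therefore decouples from the other variables and reads
\begin{equation}\label{eqn:idle}
\dot z_j=\lambda_j\widehat R_{\kappa,\omega}(t)z_j,\qquad\text{where }\ \widehat R=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.
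\end{equation}
We study it through the adjoint equation
\begin{equation}\label{eqn:adjoint}
\dot\psi=-\lambda\widehat R_{\kappa,\omega}(t)\psi .
\end{equation}

\begin{lemma}\label{lemma:line}
Let $\lambda>0$, $0\leq\kappa\leq\kappa_0$ and $\omega\in\Omega_1$. The initial values of the solutions of \eqref{eqn:adjoint} with $e^{\lambda t/2}\psi\in L^2(0,\infty)$ form a line $L_\kappa(\lambda,\omega)$. This line depends continuously on $(\kappa,\omega)$.
\end{lemma}

\begin{proof}
The matrix $\widehat R_*$ has the simple eigenvalue $1$, with unit eigenvector $v$, and its other eigenvalues are $0$ and $-1$. Thus $J=I-2vv^\top$ satisfies $J(\frac12I-\widehat R_*)\succeq\frac12I$. Put $\xi=e^{\lambda t/2}\psi$ and $Q=\xi^\top J\xi$. By Lemma~\ref{lemma:active}, for $t\geq T$,
\[
\dot Q=2\lambda\,\xi^\top J\big(\tfrac12I-\widehat R_{\kappa,\omega}\big)\xi\geq\tfrac\lambda2|\xi|^2 .
\]
If $Q\leq0$ on $[T,\infty)$, integration gives $\xi\in L^2$. If $Q(t_0)>0$ for some $t_0\geq T$, then $|\xi(t)|^2\geq Q(t_0)$ for $t\geq t_0$. So $\xi\in L^2$ exactly when $Q\leq0$ on $[T,\infty)$.

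These solutions form a linear space. Its dimension is at most one, since $J$ is positive definite on a hyperplane. For each integer $j>T$, take a solution with $\psi(j)\in\RR v$ and $|\psi(0)|=1$. It has $Q\leq0$ on $[T,j]$, so a subsequential limit shows that the dimension is one. Finally, the condition $Q\leq0$ on $[T,\infty)$ is closed in $(\kappa,\omega,\psi(0))$. Together with uniqueness of the line, this gives continuity.
\end{proof}

The next lemma relates these lines to the nonlinear system.

\begin{lemma}\label{lemma:stable}
Fix $0<\kappa\leq\kappa_0$, speeds $\lambda_1,\dots,\lambda_k$ and $\bar\omega\in\Omega_1$. There is an $\RR^k$-valued $C^2$ map $F(\theta,\omega,\eta)$, defined near $(\theta^0,\bar\omega,0)$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $F(\theta,\omega,\eta)=0$, the solution of \eqref{eqn:scaled} from $\theta$ converges to a point with $R\neq0$.
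\item For $\omega$ near $\bar\omega$ we have $F(\theta^0,\omega,0)=0$, and the derivative in the idle variables $z=(z_1,\dots,z_k)$ satisfies
\[
\ker\partial_zF(\theta^0,\omega,0)=\{z:\ z_j\perp L_\kappa(\lambda_j,\omega)\text{ for all }j\}.
\]
\end{enumerate}
In particular, the lines $L_\kappa(\lambda_j,\omega)$ are $C^1$ functions of $\omega\in\Omega_1$.
\end{lemma}

\begin{proof}
Add $\dot\omega=0$ and $\dot\eta=0$ to \eqref{eqn:scaled}. Among the points with invertible $\Pi$ and $\omega\in\Omega_1$, let
\[
\mathcal E=\{U\Pi V=P_\omega,\ \ U^\top p=0,\ \ V\Sigma^{1/2}w=0\}.
\]
On $\mathcal E$ we have $R=s\,pw^\top\Sigma^{1/2}\neq0$, $U^\top R=0$ and $RV^\top=0$. So $\mathcal E$ consists of equilibria, for every $\eta$. By Lemma~\ref{lemma:active} and the equations $A^\top R=0$ and $RB^\top=0$ at the limit, the base orbit for $\bar\omega$ converges to a point $x^*\in\mathcal E$.

We check the hypothesis of Theorem~\ref{thm:manifold}(ii). In orthonormal bases that begin with $p$ and $w$ and vary smoothly with $\omega$, write
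\[
U=\begin{pmatrix}u^\top\\U'\end{pmatrix},\qquad \Pi V\Sigma^{1/2}=\big(v\ \ V'\big),\qquad \Gamma=\begin{pmatrix}s&0\\0&\Gamma'\end{pmatrix},
\]
with $u,v\in\RR^h$. The $r\times(d_x-1)$ matrix $\Gamma'$ has singular values $s_1,\dots,s_r$. The set $\mathcal E$ is given by $u=v=0$ and $U'V'=\Gamma'$. There $U'$ has rank $r$, so $\mathcal E$ is a manifold of codimension $2h+r(d_x-1)$. Moreover,
\[
2\Phi_\omega(U\Pi V)=(u^\top v-s)^2+|V'^\top u|^2+|U'v|^2+\|U'V'-\Gamma'\|_F^2 .
\]
The Hessian in $(U,V)$ at $x^*$ is thus the direct sum of a positive semidefinite form of rank $r(d_x-1)$ in $(U',V')$ and the form
\[
|V'^\top u|^2+|U'v|^2-2s\,u^\top v .
\]
At $x^*$ the idle blocks of $U'$ and $V'$ vanish, and the active block $U_a'$ of $U'$ is invertible. Split $u=(u_a,u_i)$ and $v=(v_a,v_i)$ into active and idle parts, and put $a=U_a'v_a$ and $b=(U_a')^{-\top}u_a$. The last form becomes
\[
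\big(|\Gamma'^\top b|^2+|a|^2-2s\,b^\top a\big)-2s\,u_i^\top v_i .
\]
The bracket is positive definite because $s_r>s$, and the remaining term has signature $(k,k)$. So the Hessian has rank $2h+r(d_x-1)$ and exactly $k$ negative eigenvalues. At $\eta=0$ the velocities of all variables other than $U,V$ vanish to first order. The non-zero eigenvalues of the linearization are therefore those of the negative Hessian, and Theorem~\ref{thm:manifold}(ii) gives a manifold $\mathcal M$ of codimension $k$.

Let $F$ be the time-$T'$ map of the flow followed by a $C^2$ submersion that defines $\mathcal M$ near $x^*$, where $T'$ is large. Then (i) holds. The base orbits lie in the invariant submanifold on which $\eta=0$, the idle channels vanish and $W_2,\dots,W_H$ are as in \eqref{eqn:theta}. Within it, the computation above applies with $k=0$, so $x^*$ is Lyapunov stable there. Hence, for large $T'$ and $\omega$ near $\bar\omega$, the base orbit stays in $\mathcal O$ after time $T'$. This gives $F(\theta^0,\omega,0)=0$.

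Let $z\in\ker\partial_zF(\theta^0,\omega,0)$. The solution of \eqref{eqn:idle} starting at $z$ is tangent to $\mathcal M$ after time $T'$. In a chart of $\mathcal M$, it solves a linear equation whose coefficient matrix converges to a matrix with no eigenvalue of positive real part. Hence it is $O(e^{\epsilon t})$ for every $\epsilon>0$. If $\psi$ solves \eqref{eqn:adjoint} with $\lambda=\lambda_j$, then $\langle\psi(t),z_j(t)\rangle$ is constant. For $\psi(0)\in L_\kappa(\lambda_j,\omega)$ this constant is square integrable on $(0,\infty)$, so it is zero. This proves one inclusion in (ii). Equality follows because the kernel has codimension at most $k$.

Finally, $\partial_zF(\theta^0,\omega,0)$ is $C^1$ in $\omega$, has rank $k$, and its row space is the direct sum of the lines $L_\kappa(\lambda_j,\omega)$. This gives the last assertion.
\end{proof}

\subsection{Dependence on the data}

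When the first coordinate does not vanish on $L_\kappa(\lambda,\omega)$, let $\nu_\kappa(\lambda,\omega)$ be the point of this line with first coordinate $1$. For $\kappa=0$ we can expand it explicitly. The method is borrowed from scattering theory, where a decaying (Jost) solution is built from a Volterra series and studied as a function of the spectral parameter; see \cite{dt}. Here that parameter is the speed $\lambda$.

\begin{lemma}\label{lemma:rank}
For $1\leq k\leq N$ there are $\omega_1\in\Omega_1$, speeds $\lambda_1,\dots,\lambda_k$ and standard basis vectors $\zeta_1,\dots,\zeta_k$ of $\RR^{d_y}\times\RR^{d_x}$ such that
\[
\omega\mapsto\big(\langle\nu_0(\lambda_j,\omega),\zeta_j\rangle\big)_{j=1}^k
\]
is defined near $\omega_1$ and has rank $k$ at $\omega_1$. If $k\leq N-\binom{d_x}2$, all $\zeta_j$ can be taken in $\RR^{d_y}\times\{0\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: an analytic decaying solution.} Let $\omega\in\Omega$ be arbitrary, and write $\psi=(x,y,\phi)\in\RR\times\RR^r\times\RR^{d_x}$. By \eqref{eqn:explicit}, equation \eqref{eqn:adjoint} is
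\begin{equation}\label{eqn:jost}
\dot x=-\lambda q^\top\phi,\qquad \dot y=-\lambda Ke^{-t\Sigma}\phi,\qquad \dot\phi=-\lambda\big(qx+e^{-t\Sigma}K^\top y\big).
\end{equation}
Put $R_\infty=e_1q^\top$. Then $\psi=e^{-\lambda t}\chi$ is a solution if
\[
\chi(t)=(1,0,q)+\lambda\int_t^\infty e^{\lambda(\tau-t)(\widehat R_\infty-I)}\big(\widehat R_{0,\omega}(\tau)-\widehat R_\infty\big)\chi(\tau)\,d\tau .
\]
The matrix exponential is bounded because $\widehat R_\infty^3=\widehat R_\infty$, and the next factor decays exponentially. Both bounds are locally uniform for nearby complex $\omega$ with $q^\top q=1$. The $j$-th term of the Neumann series is therefore bounded by a constant times $c^j/j!$, locally uniformly. So $\psi(0)$ is real analytic on $\Omega$, and it spans $L_0(\lambda,\omega)$ for $\omega\in\Omega_1$. The $j$-th term is homogeneous of degree $j$ in $K$, and tends to zero as $t\to\infty$ if $j\geq1$. The components $x,\phi$ are even in $K$, and $y$ is odd.

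Linear independence of the differentials of $k$ given coordinates of $\psi(0)/x(0)$, at given speeds, amounts to the non-vanishing of an analytic $k$-form once denominators are cleared. Since $\Omega$ is connected, if it holds at one point then it holds on a dense set, and hence somewhere in $\Omega_1$. It thus suffices to find a finite set $\Lambda$ of speeds and one point of $\Omega$ at which
\begin{enumerate}[label=(\alph*)]
\item the functions $\mu(\lambda)=y(0)/x(0)$, $\lambda\in\Lambda$, have joint rank at least $N-\binom{d_x}2$;
\item the functions $\psi(0)/x(0)$, $\lambda\in\Lambda$, have joint rank $N$.
\end{enumerate}

\emph{Step 2: expansion for small $K$.} Consider the slice of $\Omega$ on which $\Sigma=\diag(\sigma_1,\dots,\sigma_{d_x})$ and all $q_i>0$. It has dimension $N-\binom{d_x}2$. As coordinates we use
\[
\sigma_i,\qquad b_i=q_iKe_i\in\RR^r,\qquad \gamma_i=q_i^{-2},\qquad\text{subject to }\sum_i\gamma_i^{-1}=1 .
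\]
Define
\[
\JJ f(t)=\lambda\int_t^\infty f(\tau)\,d\tau,\qquad b(t)=\sum_ib_ie^{-\sigma_it},\qquad \rho(a)=\frac{\lambda}{\lambda+a}.
\]
The operator $\JJ$ multiplies $e^{-(\lambda+a)t}$ by $\rho(a)$. Integrating \eqref{eqn:jost} from infinity gives
\begin{align}
\phi&=q\,\JJ x+\varphi,\qquad \varphi_j=q_j^{-1}\JJ\big(e^{-\sigma_jt}b_j^\top y\big),\label{eqn:phi}\\
x&=\JJ^2x+\JJ^2\big(b(t)^\top y\big),\label{eqn:x}\\
y&=\JJ\big(b(t)\,\JJ x\big)+\sum_j\gamma_jb_j\,\JJ\Big(e^{-\sigma_jt}\JJ\big(e^{-\sigma_jt}b_j^\top y\big)\Big).\label{eqn:y}
\end{align}
Let superscripts denote the degree in $(b_1,\dots,b_{d_x})$. Then
\[
x^{(0)}=e^{-\lambda t},\qquad y^{(1)}=\sum_i\rho(\sigma_i)b_ie^{-(\lambda+\sigma_i)t}.
\]
The term $x^{(2)}$ is determined by \eqref{eqn:x} and the condition $x^{(2)}=o(e^{-\lambda t})$, so it does not depend on $\gamma$. Up to degree three, $\gamma$ therefore enters $\mu$ only through the last sum in \eqref{eqn:y}, evaluated at $y^{(1)}$. We obtain
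\begin{equation}\label{eqn:mu}
\begin{aligned}
\mu(\lambda)={}&\sum_i\rho(\sigma_i)b_i+\sum_{i,j}\gamma_j\,(b_j^\top b_i)\,\rho(\sigma_i)\rho(\sigma_i+\sigma_j)\rho(\sigma_i+2\sigma_j)\,b_j\\
&+(\text{a cubic term independent of }\gamma)+(\text{terms of degree}\geq5).
\end{aligned}
\end{equation}
This expansion may be differentiated term by term, by analyticity.

\emph{Step 3: proof of (a).} Fix $\gamma$, a unit vector $\bar b\in\RR^r$, and positive numbers $\sigma_i$ that are linearly independent over $\mathbb Q$. Evaluate the derivatives of \eqref{eqn:mu} at $b_1=\dots=b_{d_x}=\varepsilon\bar b$. As $\varepsilon\to0$,
\[
\partial_{b_i}\mu\to\frac{\lambda}{\lambda+\sigma_i}I_r,\qquad
\varepsilon^{-1}\partial_{\sigma_i}\mu\to-\frac{\lambda}{(\lambda+\sigma_i)^2}\bar b .
\]
The derivative in a direction $\delta\gamma$ tangent to the constraint, divided by $\varepsilon^3$, tends to $\sum_j\delta\gamma_j\,f_j(\lambda)\bar b$, where
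\[
f_j(\lambda)=\sum_i\frac{\lambda^3}{(\lambda+\sigma_i)(\lambda+\sigma_i+\sigma_j)(\lambda+\sigma_i+2\sigma_j)} .
\]
Suppose that a linear combination of these rational functions of $\lambda$ vanishes. Only $f_j$ has a pole at $-3\sigma_j$, so $\delta\gamma=0$. The double poles at $-\sigma_i$ then force the coefficients of the $\sigma_i$-derivatives to vanish, and the simple poles do the same for the $b_i$-derivatives. The limits are thus linearly independent, and they remain so on a suitable finite set $\Lambda\subset(0,\infty)$. For small $\varepsilon>0$, the differential of $(\mu(\lambda))_{\lambda\in\Lambda}$ is injective on the tangent space of the slice. This proves (a).

\emph{Step 4: proof of (b).} An orthogonal matrix $O$ acts on $\Omega$ by $(\Sigma,C)\mapsto(O\Sigma O^\top,CO^\top)$. This action leaves $x,y$ unchanged and replaces $\phi$ by $O\phi$. Since the $\sigma_i$ are distinct, every tangent vector of $\Omega$ at our point is the sum of a vector tangent to the slice and an infinitesimal rotation, given by a skew-symmetric matrix $\Theta$. Suppose that the differential in (b) annihilates this vector. By Step 3 its slice component is zero. Hence $\Theta\phi(0)=0$ for every $\lambda\in\Lambda$.

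By \eqref{eqn:phi},
\[
\varepsilon^{-2}\varphi_j(0)\to q_j^{-1}\sum_i\rho(\sigma_i)\rho(\sigma_i+\sigma_j).
\]
These $d_x$ functions of $\lambda$ are linearly independent, because only the $j$-th has a pole at $-2\sigma_j$. Enlarge $\Lambda$ so that they are independent on $\Lambda$, and then take $\varepsilon$ small. The vectors $\varphi(0)$, $\lambda\in\Lambda$, now span $\RR^{d_x}$. Since $\phi(0)-\varphi(0)\in\RR q$, the vectors $\phi(0)$ span a subspace of codimension at most one. So $\rank\Theta\leq1$, and skew-symmetry gives $\Theta=0$. This proves (b).
\end{proof}

\subsection{Construction of the open set}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\omega_1$, $\lambda_j$ and $\zeta_j$ from Lemma~\ref{lemma:rank}, and put
\[
g_\kappa(\omega)=\big(\langle\nu_\kappa(\lambda_j,\omega),\zeta_j\rangle\big)_{j=1}^k .
\]
There is a compact $k$-dimensional disc $\Delta\subset\Omega_1$ that $g_0$ maps diffeomorphically onto a closed ball of some radius $2\delta$. By Lemma~\ref{lemma:line}, we can fix $0<\kappa\leq\kappa_0$ such that $g_\kappa$ is defined near $\Delta$ and $|g_\kappa-g_0|\leq\delta$ on $\Delta$. For $a$ in the concentric ball of radius $\delta$, the map $x\mapsto a+x-g_\kappa\big((g_0|_\Delta)^{-1}(x)\big)$ sends the larger ball into itself. Brouwer's theorem shows that $a\in g_\kappa(\Delta)$. Thus $g_\kappa(\Delta)$ has positive measure. Since $g_\kappa$ is $C^1$ by Lemma~\ref{lemma:stable}, Sard's theorem applied to $g_\kappa|_\Delta$ gives $\bar\omega\in\Delta$ at which $g_\kappa$ has rank $k$.

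Let $F$ be the map of Lemma~\ref{lemma:stable} at $\bar\omega$, and choose the idle variables
\[
z_j=\zeta_j-g_\kappa(\bar\omega)_j\,(e_1,0).
\]
Then $\langle\nu_\kappa(\lambda_j,\omega),z_j\rangle=g_\kappa(\omega)_j-g_\kappa(\bar\omega)_j$. By Lemma~\ref{lemma:stable}(ii), the function $\varepsilon^{-1}F(\theta^0+\varepsilon z,\omega,0)$ extends to a $C^1$ function at $\varepsilon=0$, where it equals
\[
M(\omega)\big(g_\kappa(\omega)-g_\kappa(\bar\omega)\big)
\]
for an invertible $k\times k$ matrix $M(\omega)$ of class $C^1$. This expression vanishes at $\bar\omega$ and has surjective derivative there. By the implicit function theorem, we can fix a small $\varepsilon>0$ such that $F(\theta^0+\varepsilon z,\cdot\,,0)$ has a zero with surjective derivative. Applying that theorem again, we find that for every $(\theta,\eta)$ near $(\theta^0+\varepsilon z,0)$ there is $\omega$ with $F(\theta,\omega,\eta)=0$.

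Fix a small $\eta>0$ and return to $W_1=\eta V$ and $W_{H+1}=\eta U$. Let $\W^0$ correspond to $\theta^0+\varepsilon z$. By Lemma~\ref{lemma:stable}(i), for every initialization near $\W^0$ there are admissible data $(\eta^{-2}\Sigma,C)$ on which the gradient flow converges to a point with $R\neq0$. By Lemma~\ref{lemma:realize}, none of these initializations is universal.

At $\W^0$ we have $D_\ell=0$ for $2\leq\ell\leq H-1$, and $D_1\succ0$ if $\eta$ is small. So $\W^0\in\UU$. If $h<h^*-\binom{d_x}2$, then $k\leq N-\binom{d_x}2$, and all $z_j$ can be taken in $\RR^{d_y}\times\{0\}$. In that case $W_1=0$ at $\W^0$.
\end{proof}

\begin{rem}
The climate experiment in \cite{pss} has $d_x=48$, $d_y=12$, $h=32$ and $H=2$. For these feature and label dimensions, the threshold of Corollary~\ref{cor:one} is $59$, while $h^*=1763$.
\end{rem}

\section{Initialization with a zero first layer}\label{sec:zero}

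Let $\mathcal Z$ be the set of weights with $W_1=0$ and $W_2,\dots,W_{H+1}$ of full rank. Theorem~3.1 of \cite{pss} proves convergence from $\mathcal Z$ under a data-dependent lower bound on the scale of one layer. We can now say when convergence holds without it.

\begin{thm}\label{thm:zero}
Every point of $\mathcal Z$ is universal if and only if $H=1$ or $d_y=1$. If $H\geq2$, $d_y\geq2$ and $h\leq d_xd_y+d_x+d_y-2$, then universality fails on a non-empty relatively open subset of $\mathcal Z$.
\end{thm}

\begin{proof}
For $H=1$, the matrix $D_1=W_2(0)^\top W_2(0)$ has $d_y$ positive eigenvalues, and Theorem~\ref{thm:one} applies.

For $d_y=1$ we use the idea behind the deficiency margin of \cite{acgh}. If $C=0$, the initial point is a global minimum. Otherwise $\dot W_1(0)\neq0$, so the limit has smaller loss than $P=0$. At a critical point with $R\neq0$, the equation $W_{H+1:2}^\top R=0$ forces $W_{H+1:2}=0$ and hence $P=0$. So the limit has $R=0$.

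Now let $H\geq2$ and $d_y\geq2$. The stated bound on $h$ is the condition $h<h^*-\binom{d_x}2$. Under it, the open set of Theorem~\ref{thm:lower} meets the subspace $\{W_1=0\}$, in which $\mathcal Z$ is open and dense. This proves the second assertion. For larger $h$, take a point of $\mathcal Z$ of width $d_y$ that is not universal. Append zero rows to $W_1$, zero columns to $W_{H+1}$, and an identity block to each of $W_2,\dots,W_H$. The new point lies in $\mathcal Z$. By \eqref{eqn:flow}, the appended entries never move and the original blocks evolve as before.
\end{proof}

\begin{rem}
The particular weights in Remark~3.3 of \cite{pss}, which have $W_2=\dots=W_H=I$, are universal at every positive scale. This follows from the argument of \cite{wwm}: conservation gives $W_\ell^\top W_\ell\succeq I$ for $2\leq\ell\leq H$, and then $W_{H+1}^\top W_{H+1}\succeq W_{H+1}(0)^\top W_{H+1}(0)$. So universal initializations exist at every width $h\geq d_y$, and the failures in Theorem~\ref{thm:zero} rely on hidden weights with unequal singular values. Applied to a point of $\UU$, the padding in the last proof also shows that the null set in Theorem~\ref{thm:upper}(i) is non-empty at every width when $d_y\geq2$.
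\end{rem}

\section{Conclusion}

For a linear GNN with one layer, the signature of the imbalance decides whether an initialization works on every graph, and width $d_x+d_y-1$ makes this happen almost surely. With more layers and $d_y\geq 2$, an adversary can spend each parameter of the data to keep one channel from learning. The threshold in $\UU$ then rises to exactly $h^*$, independently of the depth.

Three questions are not settled here. For $H\geq4$ and weights outside $\UU$, Theorem~\ref{thm:upper} leaves open the possibility that the product of the hidden weights loses most of its rank. For $d_y=1$ and $H\geq2$, we have not determined the smallest sufficient width. Finally, Theorem~\ref{thm:lower} shows that a Gaussian initialization fails to be universal with positive probability below the threshold, but it does not estimate this probability.

\end{document}
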